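# One-Bit Sampling Techniques for Kernel PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We reconstruct a Gram matrix from randomly placed kernel evaluations, each reduced to a single bit. For any $m\times m$ positive semidefinite matrix with entries bounded by 1, about $m^2/s$ such bits give spectral error $O(s\log(2m/s))$. Sampling followed by unbiased rounding gives error $O(\sqrt{sm})$. With $\log(2m/s)$ bits per evaluation and $s\ge m^{\Omega(1)}$, our error falls to $O(s)$, which is optimal even among adaptive algorithms that read exact entries. For $m/s\ge\log^4m$, no entrywise quantizer of the same random sample improves on the one-bit bound by more than a factor $O(\log\log(m/s))$. We assume nothing about rank, coherence or spectral decay.

## 1 Introduction

A kernel method sees its training points $x_1,\dots,x_m$ only through the Gram matrix $K_{ij}=k(x_i,x_j)$. Evaluating and storing this matrix is expensive, so one would like to compute few entries and keep few bits of each. Throughout, $K$ is *admissible*: it is positive semidefinite and $K_{ii}\le1$ for all $i$.

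Achlioptas, McSherry and Schölkopf [1] keep each entry with probability $1/s$ and may round it at random to one bit. The resulting matrix is within $O(\sqrt{sm})$ of $K$ in spectral norm, and their guarantees for Kernel PCA follow from this bound. Error $\epsilon m$ therefore costs $m/\epsilon^2$ evaluations. Bhattacharjee et al. [4] achieve the same count deterministically and show that no sparse output does better. Matrix completion gives Frobenius-norm guarantees from exact entries [8, 14] and from noisy signs [9]. For general admissible matrices, these do not yield spectral error below $\sqrt{sm}$.

Better rates are known when whole columns are read exactly. The Nyström method with uniform columns needs $O(m\epsilon^{-1}\log(1/\epsilon))$ real-valued entries [19]; see also [4, Table 1] and [5]. This is the best non-adaptive bound we know of. Pivoting methods [11] also use exact values, and choose each column after seeing the earlier ones.

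In this paper we show that $O(m\epsilon^{-1}\log(1/\epsilon))$ *single bits* suffice. Each bit is computed from one uniformly random entry, with no knowledge of any other. If an evaluation may return $\log(1/\epsilon)$ bits, then $O(m/\epsilon)$ evaluations suffice for, say, $\epsilon\ge m^{-0.99}$. This removes the logarithm from the Nyström count and is the best possible.

Two ideas are involved. The first is a randomized kernel whose bit can be interpreted relative to any later guess at the entry, with a variance that shrinks as the guess improves. The second is a decoder that uses this property to halve the spectral error repeatedly, even when a typical row has only a constant number of samples. The decoder runs in polynomial time; the savings are in evaluations and in data-dependent bits.

## 2 Kernel PCA

Kernel PCA takes as its features the eigenvectors of $K$ whose eigenvalues reach a threshold $t$. Let the columns of $F(t)$ be an orthonormal basis for their span, and those of $F_\perp(t)$ an orthonormal basis for its orthogonal complement. Define $\widetilde F(t)$ and $\widetilde F_\perp(t)$ in the same way for a symmetric matrix $\widetilde K$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

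**Theorem 1 ([1, Theorem 2], after Davis and Kahan [10])** *For every $t$ and every $b>0$,*
$$\|\widetilde F^T(t)F_\perp(t-b)\|\le\frac{\|\widetilde K-K\|}{b}\quad\text{and}\quad\|F^T(t+b)\widetilde F_\perp(t)\|\le\frac{\|\widetilde K-K\|}{b}.$$

The spectral error is thus the resolution at which features can be told apart. In [1] that resolution is $\sqrt{sm}$. We will bring it down to about $s$.

## 3 Sampling and Quantizing Gram Matrices

Fix $1\le s\le m$ and an integer $B\ge1$. We *call* each pair $i\le j$ an independent Poisson number of times with mean $1/s$, for about $m^2/(2s)$ calls in all. A call returns $B$ bits. The locations and coin flips do not depend on the data and are known to the decoder.

Let $\Delta$ be the largest power of 2 with $\Delta^2\le s/m$. The *scales* are $1,\frac12,\dots,\Delta$, and there are $\Lambda=O(\log(2m/s))$ of them. Mixing the uniform distribution with the one proportional to $a$ gives a distribution $\pi$ on scales with $\pi_a\ge\max\{1/(2\Lambda),a/4\}$. A call runs the following procedure $B$ times independently on $x=K_{ij}$.

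> **Quantize**$(x)$
>
> 1. Draw a scale $a$ from $\pi$, and $U$ uniformly from $[0,1)$.
> 2. Draw independent uniform signs $\xi_n$ for $n\in\mathbb Z$, and let $f(z)=\xi_{\lfloor z/a+U\rfloor}$.
> 3. Return $f(x)$.

In words, we cut the line into cells of length $a$ and report a random sign attached to the cell of $x$. Only $O(1/a)$ signs are ever used. The shifted cells are those of random binning features [20]. Non-monotone quantizers, and decoding with side information, are established ideas; see [6, 18]. The property we need from them is the following. Here and below, $C$ and $c$ denote positive absolute constants that may change from line to line.

**Lemma 2** *Let $x,y\in[-1,1]$. From one call on $x$ and the guess $y$, one can compute a number $\psi$ with*
$$\mathbf E\psi=x-y,\qquad|\psi|\le200,\qquad\mathbf E\psi^2\le C(1+\Lambda/B)\big((x-y)^2+s/m\big).$$

*Proof:* It suffices to treat $B=1$ and then average $B$ copies. Put $t=x-y$ and $\omega(z)=\max\{1-|z|,0\}$, and condition on the scale $a$. The points $x$ and $y+ja$ share a cell with probability $\omega(t/a-j)$, so $\mathbf E[f(x)f(y+ja)]=\omega(t/a-j)$.

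Let $\chi$ indicate that the cell of $y$ and its two neighbors carry the same sign. For integers $|j|\ge2$, the point $y+ja$ lies outside these three cells. Hence
$$\mathbf E\big[4\chi\,(f(x)-f(y))\,f(y+ja)\big]=\omega(t/a-j).$$
With $d_j=f(y+ja)-f(y-ja)$, define
$$\psi_a=4a\chi\,(f(x)-f(y))(2d_2+d_3)+\mathbf 1_{a=\Delta}\,a f(x)d_1,\qquad\psi=\psi_a/\pi_a .$$

Let $\phi_a(t)=\sum_{|j|\ge2}ja\,\omega(t/a-j)$. The function $\phi_a-\phi_{2a}$ is odd and is linear between multiples of $a$. It equals $2a$ at $2a$, equals $a$ at $3a$, and vanishes at the other nonnegative multiples. It is therefore the mean of the first term of $\psi_a$. At $a=\Delta$ the second term has mean $t-\phi_\Delta(t)$. Since $\phi_2=0$ on $[-2,2]$, the sum over scales telescopes to $\mathbf E\psi=t$.

Finally, $|\psi_a|\le50a$, and the first term of $\psi_a$ vanishes when $|t|\le a$. Thus $|\psi|\le200$ and $\mathbf E\psi^2\le5000\Lambda\big(\Delta^2+\sum_{a<|t|}a^2\big)$. $\square$

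Our main result is that these bits determine $K$ to high accuracy.

**Theorem 3** *There is a polynomial-time decoder with the following guarantee. For every $m\ge3$, $1\le s\le m$, $B\ge1$ and admissible $K$, with probability at least $1-m^{-3}$ it returns $\widetilde K\succeq0$ such that*
$$\|\widetilde K-K\|\le Cs\log(2m/s).\tag{1}$$
*If $s\ge\log^{50}m$, then also*
$$\|\widetilde K-K\|\le Cs\left(1+\frac{\log(m/s)}{\min\{B,\log s\}}\right).\tag{2}$$

Theorem 1 turns these bounds into guarantees for Kernel PCA. At $s=B=1$, which is one bit per entry on average, the resolution improves from $\sqrt m$ to $\log m$.

The theorem also applies to the exact sample of [1], given its locations. Since $1-e^{-1/s}\le1/s$, that sample can be thinned to simulate our calls with any $B$. For $s\ge m^{\Omega(1)}$, the entries that gave error $O(\sqrt{sm})$ in [1] thus give error $O(s)$.

The next two sections prove Theorem 3.

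## 4 Reconstructing the Gram Matrix

We may assume that $m$ exceeds a large constant, since otherwise $\widetilde K=0$ will do. Call the case $s\ge\log^{50}m$ *sparse* and the other case *dense*. Put
$$\kappa=\begin{cases}\log m/\log s&\text{(sparse)}\\ \log m&\text{(dense)},\end{cases}\qquad\nu=\kappa+\Lambda/B .$$
Both (1) and (2) follow from an error bound of $O(s\nu)$. We use a small absolute constant $\theta$, which is chosen last. In the lemmas below, $C$ does not depend on $\theta$.

For a symmetric matrix $X$, let $\overline X$ be $X$ with its entries clipped to $[-1,1]$, and let
$$V(X)_{ij}=(K-\overline X)_{ij}^2+s/m .$$
A *probe of $X$ at level $\tau$* uses fresh calls. It has a Poisson number of them for each ordered pair $(i,j)$, with mean $\mu_\tau=C_0\nu/(\theta\tau)$. We will always have $\mu_\tau\le1$, so that $p=1-e^{-\mu_\tau}\ge\mu_\tau/2$. If $(i,j)$ has no call, the probe sets $M_{ij}=0$. Otherwise it applies Lemma 2 to the first call with guess $\overline X_{ij}$, and sets $M_{ij}=\psi/p$.

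Given $X$, the matrix $N=\overline X+M-K$ has independent mean-zero entries. For a large enough absolute constant $C_0$,
$$\mathbf EN_{ij}^2\le\mathbf EM_{ij}^2\le\theta\tau V(X)_{ij},\qquad\mathbf EN_{ij}^2\le\theta\tau/\kappa,\qquad|N_{ij}|\le\theta\tau/\kappa.\tag{3}$$
Let $\delta_*=12C_0\nu s/\theta$.

> **Reconstruct**
>
> 1. Let $G=0$ and $\delta=m$.
> 2. While $\delta\ge\delta_*$, do
>    - (a) Let $X=0$. For $\tau=m,m/2,\dots,\delta$: let $P_\tau$ project onto the eigenvectors of $G$ with eigenvalue at least $\tau$; probe $X$ at level $\tau$ to get $M$; set $W=(I-P_\tau/2)(\overline X+M)P_\tau$ and $X\leftarrow W+W^T$.
>    - (b) Probe $X$ at level $\delta$ to get $M$. Let $\mathcal I$ and $\mathcal J$ index the rows and columns of $M$ with norm at most $\delta/200$. Let $Y$ equal $\overline X+M$ on $\mathcal I\times\mathcal J$ and $X$ elsewhere.
>    - (c) Find a new $G\succeq0$ with all $G_{ii}\le2$ and $\|G-Y\|\le\delta/4$, leaving the loop if none is found. Halve $\delta$.
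> 3. Return $\widetilde K=G$.

One pass uses a mean of at most $3\mu_\delta$ calls per ordered pair. All passes together use at most $6\mu_{\delta_*}=1/(2s)$. Random splitting of the Poisson calls of Section 3 therefore supplies all the probes independently.

Step (a) adapts the golfing scheme of Gross [15]. Stagewise refinement with fresh samples is familiar from matrix completion [16], and the trimming in step (b) goes back to Feige and Ofek [12]. Our difficulty is that a constant fraction of the rows can fail at every step, because we cannot afford $\log m$ samples per row. We will track these failures with weights, and show that the weights stay small on average in the directions that matter.

Consider a pass that starts with
$$G\succeq0,\qquad G_{ii}\le2,\qquad\|K-G\|\le\delta,\tag{4}$$
as the first one does. For each level $\tau\ge\delta$ let $R_\tau=(I-P_\tau)K(I-P_\tau)$. Then
$$(P_\tau)_{ii}\le2/\tau,\qquad0\preceq R_\tau\preceq2\tau I,\qquad(R_\tau)_{ii}\le9.\tag{5}$$
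The first two bounds follow from $P_\tau\preceq G/\tau$ and $K\preceq G+\delta I$. For the third, note that $\|K^{1/2}e_i\|\le1$ and $\|K^{1/2}P_\tau e_i\|^2\le G_{ii}+\delta(P_\tau)_{ii}\le4$.

Put $u=20\log m$ and $L=(u/\kappa)^2$. Then $400\le L\le400\log^2m$, with $L=400$ in the dense case. In both cases, $\delta\ge\delta_*$ gives
$$s\le\delta,\qquad L^2u\le C\theta\delta.\tag{6}$$
"With high probability" will mean with failure probability $O(m^{-10})$, conditionally on all earlier probes. We use three standard inequalities.

**Theorem 4 (Tropp [21]; Talagrand, see [17]; Bandeira and van Handel [2, Remark 3.13])**

1. *Let $A_i\succeq0$ be independent $m\times m$ matrices with $\|A_i\|\le\beta$. With probability at least $1-me^{-u}$, $\|\sum A_i\|\le2\|\sum\mathbf EA_i\|+\beta u$.*
2. *Let $z$ be a sum of independent mean-zero vectors of norm at most $\beta$, and let $\Sigma=\mathbf Ezz^T$. With probability at least $1-e^{-u}$, $\|z\|^2\le C(\operatorname{tr}\Sigma+u\|\Sigma\|+\beta^2u^2)$.*
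3. *Let the $m\times m$ matrix $N$ have independent mean-zero entries bounded by $\beta$, whose variances sum to at most $\sigma^2$ in every row and column. With probability at least $1-2me^{-u}$, $\|N\|\le C(\sigma+\beta\sqrt u)$.*

Let $\mathcal T$ consist of $\mathbf 1\mathbf 1^T/m$ and of the matrices $P_\tau$ and $R_\tau/(2\tau)$ for all levels of the pass. For a nonnegative vector $w$, define
$$|w|_*=\max_{T\in\mathcal T}\|T^{1/2}\operatorname{diag}(w)T^{1/2}\| .$$
This quantity is monotone and subadditive, and $|\mathbf 1|_*\le1$. By (5), every $T\in\mathcal T$ has diagonal at most $5/\delta$. So if $y_1,\dots,y_m\in[0,L]$ are independent, Theorem 4.1 and (6) give, with high probability,
$$|y|_*\le2|\mathbf Ey|_*+C\theta.\tag{7}$$

Say that $X$ is *balanced at level $\tau$* if some $w\in[1,L]^m$ satisfies
$$|w|_*\le4\qquad\text{and}\qquad V(X)\,w\le200\tau\,w\quad\text{coordinatewise}.$$
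The weights appear only in the analysis. The matrix $X=0$ is balanced at level $2m$, with $w=\mathbf 1$.

**Lemma 5** *Let $X$ be balanced at level $2\tau$, and let $X'$ be its update at level $\tau$ in step (a). With high probability, $X'$ is balanced at level $\tau$ and $\|K-X'-R_\tau\|\le\tau/50$.*

*Proof:* Write $P=P_\tau$, $R=R_\tau$, $V=V(X)$ and $Z=NP$. Since $\overline X+M=K+N$,
$$K-X'=R-(I-P/2)Z-Z^T(I-P/2).\tag{8}$$
The rows $z_i=\sum_jN_{ij}Pe_j$ of $Z$ are independent. By (3) and (5), their summands have norm at most $\beta=\theta\sqrt{2\tau}/\kappa$, and their covariances satisfy
$$\Sigma_i\preceq\theta\tau P\operatorname{diag}(Ve_i)P,\qquad\operatorname{tr}\Sigma_i\le C\theta\tau w_i,\qquad\|\Sigma_i\|\le\theta\tau/\kappa .$$

*The new weights.* Let $w_i'=1+\|z_i\|^2/\tau$. By Theorem 4.2, with high probability $w_i'\le1+C\theta L\le L$ for every $i$. When we apply (7) or Theorem 4.1 below, we first multiply the $i$th term by the indicator of $w_i'\le L$. This preserves independence, does not increase means, and with high probability changes nothing. Since $\mathbf Ew'\le\mathbf 1+C\theta w$, inequality (7) gives $|w'|_*\le2+C\theta\le4$.

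*The norm of $Z$.* Let $z=\sum y_j$ be a sum of independent mean-zero vectors with $\|y_j\|\le\beta$, with covariances $S_j$ adding up to $\Sigma$. Then
$$\mathbf E\|z\|^2zz^T=\sum_j\mathbf E\|y_j\|^2y_jy_j^T+\sum_{j\ne l}\big((\operatorname{tr}S_l)S_j+2S_jS_l\big)\preceq(\beta^2+3\operatorname{tr}\Sigma)\Sigma,$$
because $\sum_{j\ne l}S_jS_l\preceq\Sigma^2\preceq(\operatorname{tr}\Sigma)\Sigma$. Hence $\mathbf E\,w_i'z_iz_i^T\preceq2w_i\Sigma_i$. As $V$ is symmetric,
$$\sum_i2w_i\Sigma_i\preceq2\theta\tau P\operatorname{diag}(Vw)P\preceq C\theta\tau^2P\operatorname{diag}(w)P\preceq C\theta\tau^2I .$$
Theorem 4.1 and (6) now give
$$\Big\|\sum_iw_i'z_iz_i^T\Big\|\le C\theta\tau^2+L^2\tau u\le(\tau/100)^2.\tag{9}$$
In particular $\|Z\|\le\tau/100$, and (8) yields $\|K-X'-R\|\le\tau/50$.

*Balance.* Let $\|x\|_{w'}^2=\sum_jw_j'x_j^2$. By (8), the $i$th column of $K-X'$ is $Re_i-Ze_i+v$, where
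$$v=\tfrac12PZe_i+\tfrac12Z^TPe_i-z_i .$$
We bound the three parts in turn.

- From $|w'|_*\le4$ we get $\|Re_i\|_{w'}^2\le8\tau R_{ii}\le72\tau$.
- From $Z=ZP$ and (9) we get $\|Ze_i\|_{w'}^2\le(\tau/100)^2P_{ii}\le\tau$.
- The vector $v$ lies in the range of $P$, so $\|v\|_{w'}\le2\|v\|\le2\big(\|z_i\|+\|Z\|\sqrt{2/\tau}\big)\le4\sqrt{\tau w_i'}$.

The column therefore has squared weighted norm at most $196\tau w_i'$. Clipping can only move an entry closer to $K_{ij}$. Finally, $(s/m)\sum_jw_j'\le s|w'|_*\le4\tau$. Together these give $V(X')w'\le200\tau w'$. $\square$

## 5 Trimming the Noise

Step (a) recovers $K$ except for the part $R_\delta$, and step (b) must find that part. In the sparse case the noise in this last probe can have a large norm. We show that its large rows and columns are responsible.

The argument follows Benaych-Georges, Bordenave and Knowles [3]. They assume that all row sums of the variances are at most 1. We need a weighted version of that hypothesis, so we give the proof.

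**Lemma 6** *Let $H$ be a symmetric $n\times n$ matrix with zero diagonal and independent mean-zero entries above it. Put $S_{ij}=\mathbf EH_{ij}^2$, $\ell=\lceil\log n\rceil$ and $D=(2\ell)^5L$, where $1\le L\le n$. Suppose that $Sw\le w$ for some $w\in[1,L]^n$, and that*
$$S_{ij}\le\eta\le D^{-6}/4,\qquad|H_{ij}|\le h\le\min\{1,\log(1/\eta)/\ell\}.$$
*There is an absolute constant $C_1$ such that, with probability at least $1-n^{-10}$, for all $\gamma\ge C_1$,*
$$H\preceq\gamma I+2\gamma^{-1}\operatorname{diag}\big(\|He_i\|^2\big).$$

*Proof:* Let $\rho$ be the spectral radius of the nonbacktracking matrix $\mathcal B_{(i,j),(j',l)}=H_{j'l}\mathbf 1_{j=j'}\mathbf 1_{i\ne l}$. Expanding $\rho^{2\ell}\le\|\mathcal B^\ell\|_F^2$ gives
$$\mathbf E\rho^{2\ell}\le n\sum\Big|\mathbf E\prod_{t=1}^{2\ell}H_{i_{t-1}i_t}\Big| .$$
The sum is over closed walks that may backtrack only at times $0$ and $\ell$. A walk contributes only if it uses each of its edges at least twice, so its graph has at most $\ell$ edges.

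Let $g$ be the number of edges of this graph minus the number of its vertices, plus one. Call $i_0$, $i_\ell$ and all vertices of degree at least 3 *branch vertices*. Every other vertex has degree 2. Since $\sum(\deg-2)=2g-2$, there are $v\le2g+2$ branch vertices. They cut the graph into $q=v+g-1\le3g+1$ chains, and $q\le\ell$. The walk consists of $r$ complete traversals of chains, where $2q\le r\le2\ell$.

The *shape* of a walk lists the ends and the length of each chain, and the sequence of directed traversals. For given $g,v,r$ there are at most $(2\ell)^{3q}(2q)^r$ shapes. Each walk contributes at most $h^{r-2q}$ times the product of $S_{ij}$ over its distinct edges.

Now fix a shape and sum over the labels of its vertices. The interior of a chain of length $d$ gives at most an entry of $S^d$. Since $S^d\mathbf 1\le S^dw\le w$, the row sums of $S^d$ are at most $L$, and its entries are at most $L\eta$. We use the row sums along a spanning tree of chains, and the entry bound on the other $g$ chains. The total for the shape is then at most $nL^q\eta^gh^{r-2q}$.

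All shapes with given $g,v,r$ thus contribute at most $nD^q\eta^g(2qh)^{r-2q}$. Since $2qh\le2+6gh\le24e^{gh/4}$, the last factor is at most $24^{2\ell}\eta^{-g/2}$. There are at most $2\ell$ choices for each of $v$ and $r$, so
$$\mathbf E\rho^{2\ell}\le n^2(2\ell)^2D\,24^{2\ell}\sum_{g\ge0}(D^3\sqrt\eta)^g\le C^\ell .$$
By Markov's inequality, $\rho<C_1$ with probability at least $1-n^{-10}$, for some absolute $C_1\ge2$.

Put $a_{ij}=H_{ij}/\gamma$. The Ihara–Bass formula [3, Lemma 4.1] says that $\gamma>1$ is an eigenvalue of $\mathcal B$ exactly when the quadratic form
$$\|x\|^2-\sum_{i<j}\frac{2a_{ij}x_ix_j-a_{ij}^2(x_i^2+x_j^2)}{1-a_{ij}^2}$$
is singular. The form tends to $\|x\|^2$ as $\gamma\to\infty$, so it is positive definite for all $\gamma\ge C_1$. As $|a_{ij}|\le\frac12$, each fraction is at least $2a_{ij}x_ix_j-2a_{ij}^2(x_i^2+x_j^2)$. The claim follows. $\square$

**Lemma 7** *Let $X$ be balanced at level $\delta$, with $\|K-X-R_\delta\|\le\delta/50$. With high probability, step (b) gives $\|Y-K\|\le\delta/5$.*

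*Proof:* Write $R=R_\delta$, and let $\Pi_{\mathcal I}$ project onto the coordinates in $\mathcal I$. Then
$$Y-K=\Pi_{\mathcal I}N\Pi_{\mathcal J}-\Pi_{\mathcal I^c}(K-X)-\Pi_{\mathcal I}(K-X)\Pi_{\mathcal J^c},$$
and hence
$$\|Y-K\|\le\|\Pi_{\mathcal I}N\Pi_{\mathcal J}\|+\|\Pi_{\mathcal I^c}R\|+\|R\Pi_{\mathcal J^c}\|+\delta/25.\tag{10}$$

By (3) and balance, row $i$ of $M$ has expected squared norm at most $200\theta\delta^2w_i$. So it is trimmed with probability at most $C\theta w_i$, independently of the other rows. Inequality (7) gives $|\mathbf 1_{\mathcal I^c}|_*\le C\theta$, and therefore
$$\|\Pi_{\mathcal I^c}R\|^2\le\|R\|\,\|R^{1/2}\Pi_{\mathcal I^c}R^{1/2}\|\le C\theta\delta^2\le(\delta/50)^2 .$$
The same argument applies to columns. It remains to show that $\|\Pi_{\mathcal I}N\Pi_{\mathcal J}\|\le3\delta/100$.

In the dense case $L=400$ and $\kappa=\log m$. Theorem 4.3 then gives $\|N\|\le C\sqrt\theta\,\delta$, which suffices.

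In the sparse case, apply Lemma 6 with $n=2m$, weights $(w,w)$, and
$$H=\frac1{\sqrt{200\theta}\,\delta}\begin{pmatrix}0&N\\N^T&0\end{pmatrix},\qquad\eta=\frac1s,\qquad h=\frac1{2\kappa},\qquad\gamma=\frac1{100\sqrt{200\theta}} .$$
Its hypotheses follow from (3), (6) and balance, since $D^6=O(\log^{42}m)$ and $\ell\le2\log m$. By (6), a retained row or column of $N$ has norm at most $\delta/200+\sqrt{200L\delta}\le\delta/100$. The corresponding row of $H$ thus has norm at most $\gamma$. On the retained coordinates we get $H\preceq3\gamma I$, which is the required bound. $\square$

*Proof of Theorem 3:* Suppose (4) holds at the start of a pass. Lemmas 5 and 7 give $\|Y-K\|\le\delta/5$. As $\delta\ge20$, the convex set in step (c) contains the spectral-norm ball of symmetric matrices of radius $\frac12$ around $K+I/2$. The ellipsoid method therefore finds a point of this set in polynomial time. (We count real arithmetic operations and eigendecompositions.)

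Any such point is within $\delta/2$ of $K$, so (4) holds again after $\delta$ is halved. The final error is below $\delta_*=O(s\nu)$. There are $O(\log^2m)$ probes, so the total failure probability is at most $m^{-3}$. $\square$

## 6 Limits of Sampling and Quantization

We first show that error of order $s$ is unavoidable, even with exact entries and adaptive queries. The instance is a random clustering, as in the kernel lower bounds of [13].

**Theorem 8** *Let $1600\le s\le m$. For every randomized adaptive algorithm that reads at most $m^2/s$ entries, there is an admissible $K$ on which its spectral error is at least $s/12800$ with probability at least $1/2$.*

*Proof:* Let $d=\lfloor s/1600\rfloor$, $q=2\lfloor m/(4d)\rfloor$ and $n=qd\in[m/4,m/2]$. The algorithm makes at most $Q=\lfloor nq/100\rfloor$ queries.

Give $n$ points known labels in $\{1,\dots,q\}$, with $d$ points per label. Give another $n$ points independent uniform labels. On these $2n$ points let $K_{ij}$ indicate that the labels agree, and let $K$ be zero elsewhere. By averaging, we may take the algorithm to be deterministic. We may also assume that it never queries an equality that is already implied.

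A transcript with $y$ positive answers then has probability at most $q^{-y}$. The number of transcripts, stopped at the $(n/2)$th positive answer if there is one, is at most
$$\sum_{y\le n/2}\binom Qy\le(2eQ/n)^{n/2}\le(q/16)^{n/2}.$$
So $n/2$ positive answers occur with probability at most $4^{-n}$.

Suppose two labelings differ in at least $n/8$ places. Their off-diagonal blocks differ by a matrix of rank at most $q$ and squared Frobenius norm at least $dn/4$. Its spectral norm is therefore at least $d/2$. Hence one output has error below $d/4$ for at most $2^nq^{n/8}$ labelings.

In all, the error is below $d/4$ with probability at most $4^{-n}+(q/16)^{n/2}2^nq^{-7n/8}\le1/2$. Since $d\ge s/3200$, the theorem follows. $\square$

Next we show that the term $\log(m/s)/B$ in (2) is nearly necessary for every quantizer. The reason is that $B$ bits cannot be informative at many scales at once. Cai and Wei [7] found a similar cost in distributed estimation with unknown variance.

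**Theorem 9** *There is $c>0$ such that the following holds for large $m$. Suppose $m/s\ge\log^4m$ and $\lambda=\log(m/s)/B\ge1/c$. Let each call of Section 3 return $f(K_{ij})$, where $f:\mathbb R\to\{0,1\}^B$ is drawn independently from an arbitrary fixed distribution and shown to the decoder. Then every decoder has, on some admissible $K$, error at least $cs\lambda/\log\lambda$ with probability at least $c$.*

*Proof:* Let $t=\lfloor c_1\lambda/\log\lambda\rfloor$ for a small constant $c_1$. By taking the theorem's $c$ small, we may assume that $t$ exceeds any given constant. We will choose an integer $r$ between $(m/s)^{1/2}$ and $(m/s)^{3/4}$. Put $n=2\lceil s\rceil tr\le m$ and $r'=32tr$.

Draw $U$ uniformly from $[0,\frac12]$, and independently draw $a_i\sim N(0,I_r/(8r))$ and $b_i\sim N(0,I_{r'}/(8r'))$. Let
$$K_{ij}=U+\langle a_i,a_j\rangle+\langle b_i,b_j\rangle\qquad(i,j\le n),$$
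with zeros elsewhere. The standard Gaussian bounds on norms and singular values used below fail with probability at most $Cme^{-cr}$. This is negligible, since $r\ge\log^2m$. In particular, all the squared norms lie in $[\frac1{16},\frac14]$, so $K$ is admissible.

*Information at one scale.* Let $\Phi$ be the random tuple of quantizers attached to one pair, and let $Z$ be standard normal. Let $h(\sigma)$ be the entropy, in bits, of $\Phi(U+\sigma Z)$ given $\Phi$ and $U$. For each fixed real value in place of $U$, this entropy lies in $[0,B/s]$. A shift by $v$ changes the law of $U$ by at most $2|v|$ in total variation. Hence, for $\sigma'\le\sigma$ and an independent $V\sim N(0,\sigma^2-\sigma'^2)$,
$$0\le\mathrm I\big(V;\Phi(U+V+\sigma'Z)\mid\Phi,U\big)\le h(\sigma)-h(\sigma')+2B\sigma/s.\tag{11}$$

*Information about one point.* Fix $i$, and condition on all the quantizers and on $a_j,b_j$ for $j\ne i$. Outside a negligible event, at most $r'/4$ pairs $\{i,j\}$ with $j\le n$, $j\neq i$ are called, and the corresponding vectors $b_j$ have Gram matrix at least $cI$. The called entries can then be written as
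$$K_{ij}=U+V_j+\sigma_-Z_j,\qquad\sigma_-=c/\sqrt{tr}.$$
Here the $Z_j$ are independent standard normals, independent of $(U,a_i,V)$. Each $V_j$ is centered normal with variance $\sigma_j^2-\sigma_-^2$, where $\sigma_j\le\sigma_+=1/\sqrt r$ depends only on $a_j$ and $b_j$.

Given $U$ and $V$, the outputs at different pairs are independent. Their information about $a_i$ is therefore at most the sum over $j$ of the information that pair $\{i,j\}$ gives about $V_j$. These terms are nonnegative, and $\sigma_j$ is independent of the quantizers, so we may average over the quantizers and apply (11) twice. The information $\mathrm I_i$ that all outputs give about $a_i$, conditional on $U$, the quantizers and the other points, satisfies
$$\mathrm I_i\le n\big(h(\sigma_+)-h(\sigma_-)+4B\sigma_+/s\big)+B+1 .$$
The last two terms cover the diagonal entry and the negligible event.

*Choosing the scale.* There are at least $c\log(m/s)/\log t$ values of $r$ whose intervals $[\sigma_-,\sigma_+]$ are disjoint. The function $h$ takes values in $[0,B/s]$. By (11), it drops by at most $2(B/s)(m/s)^{-1/4}$ between consecutive intervals. Some $r$ therefore has $h(\sigma_+)-h(\sigma_-)\le C\log t/(s\lambda)$. For this $r$ and small $c_1$,
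$$\mathrm I_i\le Crt\log t/\lambda+B+1\le r .$$
By the Gaussian rate-distortion bound, every estimate of $a_i$ from these data has mean squared error at least $\frac18 2^{-2\mathrm I_i/r}\ge\frac1{32}$.

*Conclusion.* Split the $n$ points into halves, and stack their vectors as the rows of $A_1,A_2$ and $B_1,B_2$. Outside a negligible event, $A_2^TA_2\succeq cstI$ and $\|B_1B_2^T\|\le Cs$. Estimate $A_1$ by
$$\widehat A_1=(\widetilde K_{12}-U\mathbf 1\mathbf 1^T)A_2(A_2^TA_2)^{-1}.$$
If $\|\widetilde K-K\|\le c_2st$, then $\|\widehat A_1-A_1\|_F^2\le r\|\widehat A_1-A_1\|^2\le Cn(c_2+1/t)^2$.

Project the rows of $\widehat A_1$ onto the unit ball. Suppose the decoder achieved error $c_2st$ with probability $1-c_3$ on every admissible matrix. The mean squared error per row would then be at most $C(c_2+1/t)^2+C\sqrt{c_3}+o(1)$. For small $c_2$ and $c_3$ this is below $\frac1{32}$, a contradiction. $\square$

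## 7 Conclusion

Uniformly sampled entries of a Gram matrix support Kernel PCA at a much finer resolution than the sampled matrix itself provides. For $s\ge m^{\Omega(1)}$ the best possible spectral error is $\Theta(s)$, and adaptivity does not improve it. Reducing each evaluation to one bit costs at most a factor $\log(2m/s)$. When $m/s\ge\log^4m$, this cost is necessary up to a factor $\log\log(m/s)$.

Two gaps remain: that double logarithm, and the factor $\log m/\log s$ left by (2) when $s$ is subpolynomial. Our constants are also large, and the decoder solves $O(\log m)$ semidefinite programs, so it does not offer the fast eigenvector computation of [1]. It would be useful to reach the same accuracy in time close to the number of calls.
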